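# Multi-Step Actor-Critic for POMDPs with Minimax-Optimal Inference Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning a finite-state controller for a partially observed Markov decision process (POMDP). The finite-time bound of Cayci, He and Srikant requires a concentrability assumption, and it contains an inference term $2\epsilon_{\rm inf}$ that does not decrease with the number of samples. We give an actor-critic method that needs no concentrability, returns a controller with the same memory, and reduces this term to $2\epsilon_{\rm inf}/m$ for any $m\ge1$. Its sample complexity is $|\mathsf U|^m$ times a polynomial, where $\mathsf U$ is the control space. A matching lower bound shows that, for long horizons, the minimax error after $n$ episodes is $(2+o(1))\,\epsilon_{\rm inf}/\log_{|\mathsf U|}n$. The method is not computationally efficient, and we show that its guarantee is NP-hard to attain. If the controller may keep an $m$-step buffer, a natural actor-critic method with linear function approximation achieves the same inference term against every history-dependent policy.

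## 1. Introduction

Optimal decisions in a POMDP may depend on the whole past. Practical controllers keep only a finite internal state, and actor-critic methods are a common way to train them. The internal state is generally not a sufficient statistic, so a critic may evaluate actions under the wrong distribution of the hidden state.

Cayci, He and Srikant [7, Theorem 4.4] quantified this effect. Let $v^\pi\in[0,1]$ be the normalized discounted value and $\pi^*$ an optimal finite-state controller. Their natural actor-critic (NAC) method, with $T$ iterations and projection radius $R$, satisfies

$$
\min_{t<T}\mathbb E[v^{\pi^*}-v^{\pi_t}]\le \frac{\log|\mathsf U|+R^2}{\sqrt T}+8\bar C_\infty(\epsilon_{\rm critic}+\epsilon_{\rm actor})+2\epsilon^{\pi^*}_{\rm inf}. \tag{1}
$$

Here $\bar C_\infty$ is an assumed bound on the concentrability of the iterates. The inference error $\epsilon_{\rm inf}^{\pi^*}$ is the discounted total distance between the true belief and the belief attached to the internal state.

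The last term in (1) persists with unlimited data, although $\pi^*$ has the same memory as the learned controller. We determine how much of it is unavoidable.

### 1.1 Main Contributions

- **A smaller inference term without concentrability.** For any class of finite-state controllers, we learn a member whose gap to every $\pi$ in the class is at most $\epsilon+2\epsilon_{\rm inf}^\pi/m$ (Theorem 4.2). The only assumption is the sampling oracle of [7]. Corollary 4.3 is a version without the oracle.

- **The exact sample–inference error tradeoff.** The constant $2$ and the factor $|\mathsf U|^m$ in the sample complexity are jointly optimal in the limit (Theorem 4.6 and Corollary 4.7).

- **NAC with function approximation.** For controllers with a buffer, we prove a bound of the form (1) with inference term at most $2\epsilon_{\rm inf}^{\pi^*}/m$ (Theorem 4.5). Its case $m=1$ sharpens (1). The inference term is zero if the internal state gives the exact belief once in every $m$ steps.

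### 1.2 Related Work

**Finite-memory RL for POMDPs:** The analysis of [7] has been extended to recurrent networks [6] and to critics that see the hidden state during training [20]. Our learner never sees that state. Sliding windows have been studied under filter stability with Q-learning [16], linear and neural critics [3, 12], and model estimation [14]. Those works reduce the memory error by lengthening the window. We keep the memory fixed and assume no filter stability. The lower bounds of [19] concern the gap between the best finite-memory controller and the unrestricted optimum. Ours concern learning that controller.

**Multi-step methods and misspecification:** Temporally extended decisions are classical [24], and multi-step policy gradients for restricted classes are studied in [8]. Exhaustive $m$-step exploration from the initial state [17] leaves an error $\gamma^m$, which is small only when $m$ exceeds the effective horizon. Errors measured along the comparison policy alone appear in [1, 4, 7].

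The closest tradeoff we know is that of Du, Yang and Wang [9], for horizon-$H$ MDPs with an $\epsilon$-misspecified optimal Q-function. They attain error $O(H\epsilon)$ and show that error of order $H\epsilon/m$ requires $2^{\Omega(m)}$ samples. For the inference error, we attain the $1/m$ improvement and identify its constant.

**Techniques:** Our first algorithm uses optimistic elimination [13], known-state exploration [1, 5] and halving [21]. Its critic update adapts the Prepend rule from multi-group learning [10, 25]. The second combines the Q-NPG update of [2] with memory actions, as in [23]. The lower bounds build on combination locks [18] and on the hardness of memoryless control [22].

### 1.3 Notation

We write $[m]=\{1,\dots,m\}$, $D=1/(1-\gamma)$, $\langle b,f\rangle=\sum_xb(x)f(x)$ and $\|f\|_\mu^2=\langle\mu,f^2\rangle$. Total variation is half the $\ell_1$ distance, so

$$
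|\langle b-b',f\rangle|\le(\max f-\min f)\,\|b-b'\|_{\rm TV}. \tag{2}
$$

## 2. POMDPs and Finite-State Controllers

The hidden state, observation and control take values in finite sets $\mathsf X,\mathsf Y,\mathsf U$. The internal state takes values in a finite set $\mathsf Z$ and has a given kernel $\varphi$. The dynamics are

$$
X_{k+1}\sim\mathcal P(\cdot|X_k,U_k),\qquad Y_{k+1}\sim\Phi(\cdot|X_{k+1}),\qquad Z_{k+1}\sim\varphi(\cdot|Z_k,Y_k,U_k).
$$

Put $I_k=(Y_k,Z_k)\in\mathsf I=\mathsf Y\times\mathsf Z$. The model specifies a distribution $b_0(\cdot,i)$ on $\mathsf X$ for every $i\in\mathsf I$. Initially $I_0\sim\xi$ and $X_0\sim b_0(\cdot,I_0)$. The learner does not know $\mathcal P,\Phi,\xi$ or $b_0$. It observes the rewards $r_k=r(X_k,U_k)\in[0,1]$, but they are not inputs to controllers.

### 2.1 Value Functions

An *admissible policy* chooses $U_k$, possibly at random, from $H_k=(I_0,U_0,\dots,I_k)$. A *finite-state controller* (FSC) draws $U_k\sim\pi(\cdot|I_k)$. The set of FSCs is $\Pi_{\mathsf Z,\varphi}$. For $\gamma\in(0,1)$, let

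$$
v^\pi=(1-\gamma)\,\mathbb E^\pi\sum_{k\ge0}\gamma^kr_k,\qquad \mathbf d^\pi(i)=(1-\gamma)\sum_{k\ge0}\gamma^k\,\mathbb P^\pi(I_k=i).
$$

### 2.2 Belief States and Inference Error

Let $b_k$ be the law of $X_k$ given $H_k$. Following [7], define

$$
\Delta_k=\|b_k-b_0(\cdot,I_k)\|_{\rm TV},\qquad \epsilon^\pi_{\rm inf}=\mathbb E^\pi\sum_{k\ge0}\gamma^k\Delta_k .
$$

Note that $\Delta_0=0$.

**Definition 2.1 (Schedule).** An *$m$-schedule* is a sequence of stopping times $0=\tau_0<\tau_1<\cdots$ of the history with $\tau_{j+1}-\tau_j\le m$ on every path. We call these times *checkpoints* and set

$$
\epsilon^\pi_{\rm inf}(\tau)=\mathbb E^\pi\sum_{j\ge1}\gamma^{\tau_j}\Delta_{\tau_j}.
$$

The periodic schedule $\tau^\ell$ with offset $\ell\in[m]$ has checkpoints $0,\ell,\ell+m,\ell+2m,\dots$. Each $k\ge1$ belongs to exactly one periodic schedule. Hence

$$
\min_{\ell\in[m]}\epsilon^\pi_{\rm inf}(\tau^\ell)\le\epsilon^\pi_{\rm inf}/m. \tag{3}
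$$

### 2.3 Buffered Controllers

Only our second algorithm uses this larger class. A *buffer* is a word $s=(i_0,u_0,\dots,i_k)$ of length $|s|=k<m$. Its action set $\mathsf A(s)$ is $\mathsf U$ if $k=0$, and $\mathsf U\cup\{\text{flush}\}$ otherwise.

Flushing replaces $s$ by $(i_k)$, takes no time and gives no reward. A control is applied to the system and is appended to $s$ together with the next value of $I$. A buffer that reaches length $m$ is flushed automatically. A *buffered controller* is a kernel $\pi(a|s)$, started from $(I_0)$. For $m=1$ it is an FSC.

Let $V_0^\pi(x,s)$ and $Q_0^\pi(x,s,a)$ be the expected discounted rewards given the hidden state. Both lie in $[0,D]$. Let $b(\cdot,s)$ be the Bayes update of $b_0(\cdot,i_0)$ along $s$, and put

$$
Q^\pi(s,a)=\langle b(\cdot,s),Q_0^\pi(\cdot,s,a)\rangle,\qquad A^\pi(s,a)=Q^\pi(s,a)-\sum_{a'}\pi(a'|s)Q^\pi(s,a').
$$

## 3. Multi-Step Actor-Critic for POMDPs

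### 3.1 Sampling

An *ordinary episode* starts from the initial distribution of the model. In every episode, the learner chooses the controls and decides when to stop.

**Assumption 3.1 (Sampling oracle).** For any FSC $\pi$, the learner can start an independent episode with $I_0\sim\mathbf d^\pi$ and $X_0\sim b_0(\cdot,I_0)$.

This is the oracle of [7], with the law of $X_0$ used in that analysis made explicit. Running $\pi$ for a geometric time gives the same law of $I_0$, but possibly a different law of $X_0$. Corollary 4.3 covers that sampler.

### 3.2 Elimination Actor-Critic for Finite-State Controllers

Fix a nonempty class $\Pi\subseteq\Pi_{\mathsf Z,\varphi}$, an integer $m\ge1$ and $\epsilon,\delta\in(0,1)$. With $c_0$ a large absolute constant, set

$$
\eta=\frac1{\lceil14D/\epsilon\rceil},\quad B=\Big\lceil D\log\frac1\eta\Big\rceil,\quad p=\frac{\eta}{4|\mathsf I|},\quad L=\Big\lceil c_0m\log\frac{2|\mathsf I||\mathsf U|D}{\epsilon\delta}\Big\rceil .
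$$

Let $\mathsf G=\{0,\eta,2\eta,\dots,1\}$. For a fixed offset, denote the periodic checkpoints by $t_j$ and put $m_j=t_{j+1}-t_j$. Then $\gamma^{t_B}\le\eta$.

**Nodes.** The root $o$ is the node at level $0$. The nodes at level $j\in[B-1]$ are the pairs $(j,i)$ with $i\in\mathsf I$. Pairs $(B,i)$ are terminal and are not nodes.

A *start* at $o$ is an ordinary episode. A start at $(j,i)$ has $I_0=i$ and $X_0\sim b_0(\cdot,i)$. The algorithm keeps a known set $\mathsf K\subseteq\mathsf I$ and one controller $\pi^{(i)}$ for each $i\in\mathsf K$. It starts at $(j,i)$ by calling the oracle for $\pi^{(i)}$ until $I_0=i$. The root and the nodes with $i\in\mathsf K$ are called *available*.

**Blocks.** After a start at a node $\nu$ of level $j$, the next $m_j$ steps produce a block and a reward,

$$
W=(I_0,U_0,\dots,I_{m_j}),\qquad \rho=(1-\gamma)\sum_{k<m_j}\gamma^kr_k .
$$

The successor of a block $w$ is $w^+=(j+1,i_{m_j})$. Under an FSC $\pi$, the block has probability $p_\nu(w)\pi(w)$, where $\pi(w)=\prod_{k<m_j}\pi(u_k|i_k)$ and $p_\nu$ does not depend on $\pi$. Taking uniform controls shows that

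$$
\sum_wp_\nu(w)=|\mathsf U|^{m_j}. \tag{4}
$$

**Probes.** A *probe* $g$ consists of an FSC and a frozen copy of the known set. Launched at level $j$, it runs the FSC block by block. It stops at the first level $j'\ge\max\{j,1\}$ at which $j'=B$ or the current $I$ lies outside its known set. If it has taken $\sigma$ steps, it outputs

$$
(1-\gamma)\sum_{k<\sigma}\gamma^kr_k+\gamma^\sigma\in[0,1].
$$

Let $g(x,\nu)$ be its mean output from hidden state $x$ at a pair $\nu=(j,i)$. Let $\bar g(\nu)$ be its mean output after a start at $\nu$. The *trivial probe* has an empty known set, so it outputs $1$ at every positive level.

**Actor.** Divide $[0,1]^{\mathsf I\times\mathsf U}$ into cells of side $\eta/(m|\mathsf U|)$. Let $\Pi_\eta$ contain one member of $\Pi$ from each cell that meets $\Pi$. A *candidate* is a pair $c=(\pi,J)$, where $\pi\in\Pi_\eta$ and $J$ assigns a claimed value in $\mathsf G$ to each node. We put $J(B,i)=1$. The set $\mathcal C_0$ of all candidates satisfies

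$$
\log|\mathcal C_0|\le|\mathsf I||\mathsf U|\log(1+m|\mathsf U|/\eta)+B|\mathsf I|\log|\mathsf G|. \tag{5}
$$

**Critic.** A *critic* $\Gamma$ assigns a distribution on probes to each triple $(\nu,w,\lambda)$ with $\lambda\in\mathsf G$. Define

$$
h_g(\nu,w)=\mathbb E_\nu\big[\rho+\gamma^{m_j}g(X_{m_j},w^+)\,\big|\,W=w\big]\in[0,1].
$$

This does not depend on the policy that generated $w$, since the policy factors cancel in Bayes' rule. Let $h_\Gamma(\nu,w,\lambda)$ be its average over $g\sim\Gamma(\nu,w,\lambda)$. The *score* of $c=(\pi,J)$ at $\nu$ is

$$
\mathcal S(c,\nu)=\sum_wp_\nu(w)\,\pi(w)\,h_\Gamma(\nu,w,J(w^+)).
$$

It is the mean result of running one block of $\pi$ and then the probe selected by the critic.

**Algorithm 1 (FS-EAC).** For each offset $\ell\in[m]$, initialize $\mathcal C=\mathcal C_0$ and $\mathsf K=\emptyset$, and let $\Gamma$ select the trivial probe everywhere. Repeat the following round. All estimates use fresh samples, and value and score estimates have target accuracy $\eta$. Appendix A gives the sample sizes and caps.

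1. **Actor.** Draw $c=(\pi,J)$ uniformly from $\mathcal C^{\rm top}$, the members of $\mathcal C$ with the largest $J(o)$.
2. **Exploration.** Sample from $\mathbf d^\pi$. Add to $\mathsf K$ each new $i$ with empirical frequency at least $2p$, and store $\pi^{(i)}=\pi$.
3. **Evaluation.** Let $g$ be the probe $(\pi,\mathsf K)$. Compute an empirical mean $\hat g(\nu)$ at every available node. If $\hat g(o)\ge J(o)$, output $\pi$ for this offset. Otherwise, choose an available $\nu$ of highest level with $\hat g(\nu)<J(\nu)$.
4. **Critic.** Estimate $\mathcal S(c,\nu)$. If the estimate is at least $J(\nu)+3\eta$, set, for every $w$,
$$
\Gamma(\nu,w,J(w^+))\leftarrow(1-\pi(w))\,\Gamma(\nu,w,J(w^+))+\pi(w)\,\mathbf 1_g,
$$
where $\mathbf 1_g$ is the point mass at $g$. The round is *idle* if there was no such update and $\mathsf K$ did not grow.
5. **Elimination.** If $L$ consecutive idle rounds have occurred since the last elimination, estimate all scores at all available nodes. Delete $(\pi',J')$ if, at some available $\nu'$ with $J'(\nu')>0$, its estimated score is below $J'(\nu')+5\eta$.

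Finally, estimate the values of the $m$ outputs to accuracy $\eta$ and return the best, $\hat\pi$.

**Discussion 1.**

*Why probes?* A numerical value attached to $I$ cannot detect that a controller reaches $I$ with an unfavorable hidden state. A probe continues the actual trajectory, so it can. This is why no assumption is needed on the inference errors of the controllers that are tried.

*Why index the critic by the claim?* A probe is a fair test of a claim $\lambda$ only if it earns about $\lambda$ or more from $b_0$. Storing probes by claim enforces this while keeping their outputs in $[0,1]$, which gives the constant $2$.

*Why delay elimination?* Both the number of critic updates and the cost of estimating all scores scale as $|\mathsf U|^m$. Waiting until half of $\mathcal C^{\rm top}$ can be deleted avoids multiplying these two factors.

### 3.3 Natural Actor-Critic for Buffered Controllers

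Given features with $\|\psi(s,a)\|_2\le1$, let $\pi_\theta(a|s)\propto\exp\langle\theta,\psi(s,a)\rangle$ on $\mathsf A(s)$.

At iteration $t$, a *sampling rule* starts an episode, fills the buffer and picks an action, using only the buffer and independent randomness. Let $\mu_t$ be the law of the resulting pair $(S,A)$. Given this pair, the hidden state has law $b(\cdot,S)$.

To obtain a return $G$, execute $A$ and then follow $\pi_t$. Add the rewards without discounting, and stop with probability $1-\gamma$ after each reward. Then $\mathbb E[G|S,A]=Q^{\pi_t}(S,A)$ and $\mathbb EG^2\le2D^2$.

**Algorithm 2 (B-NAC).** Set $\theta_0=0$ and $\zeta=R/(2(R+2D)\sqrt N)$. For $t=0,\dots,T-1$, let $\pi_t=\pi_{\theta_t}$ and do the following.

1. **Critic.** Starting from $\beta=0$, take $N$ stochastic gradient steps of size $\zeta$ on $(\langle\beta,\psi(S,A)\rangle-G)^2$. Use a fresh sample at each step and project onto $\|\beta\|_2\le R$. Let $\bar\beta_t$ be the average of the $N$ points at which gradients were taken.
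2. **Actor.** Set $\theta_{t+1}=\theta_t+\bar\beta_t/\sqrt T$.

## 4. Finite-Time Bounds for Multi-Step Actor-Critic

### 4.1 Performance Bounds for the Critic

**Proposition 4.1 (Validity and progress).** In a run of FS-EAC with a fixed offset, suppose that all estimates in Steps 3 and 4 are accurate to within $\eta$. Then:

(i) Every probe $g$ in the support of $\Gamma(\nu,w,\lambda)$ satisfies $\bar g(w^+)\ge\lambda-\eta$.

(ii) There are at most $n_{\rm up}=B|\mathsf I||\mathsf G||\mathsf U|^m/\eta$ critic updates.

The proof is in Appendix A. Although the critic is indexed by whole blocks, (ii) contains no factor $|\mathsf Y|^m$.

### 4.2 Finite-Time Bounds for FS-EAC

**Theorem 4.2 (Main result).** Under Assumption 3.1, FS-EAC uses at most

$$
\frac{|\mathsf I|^4\,|\mathsf U|^{m+2}}{(1-\gamma)^8\,\epsilon^5}\,L^{O(1)}
$$

episodes, each of length $O(mB)$. With probability at least $1-\delta$, its output $\hat\pi\in\Pi$ satisfies

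$$
v^\pi-v^{\hat\pi}\le\epsilon+\frac{2\,\epsilon^\pi_{\rm inf}}{m}\qquad\text{for all }\pi\in\Pi. \tag{6}
$$

To remove the oracle, let $b^\pi(\cdot,i)$ be the law of the hidden state given $I=i$ under the discounted visitation measure of $\pi$. Let $\kappa(i)$ be the supremum of $\|b^\pi(\cdot,i)-b_0(\cdot,i)\|_{\rm TV}$ over those $\pi\in\Pi$ with $\mathbf d^\pi(i)>0$. If there are none, put $\kappa(i)=0$.

**Corollary 4.3 (Ordinary episodes only).** Replace each oracle call for $\pi$ by an ordinary episode that first runs $\pi$ for $k$ steps, with $k$ drawn with probability $(1-\gamma)\gamma^k$. With the same number of episodes and the same confidence,

$$
v^\pi-v^{\hat\pi}\le\epsilon+\frac2m\Big(\epsilon^\pi_{\rm inf}+\mathbb E^\pi\sum_{k\ge1}\gamma^k\kappa(I_k)\Big)\qquad\text{for all }\pi\in\Pi.
$$

In particular, if $\Delta_k\le\bar\Delta$ almost surely for all $k$ and all controllers in $\Pi$, the gap is at most $\epsilon+4\bar\Delta/(m(1-\gamma))$.

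Both results are proved in Appendix B.

**Discussion 2.** Take $\Pi=\Pi_{\mathsf Z,\varphi}$ to compare (6) with (1).

- *Same problem, fewer assumptions.* The controller class, comparison policy, oracle and inference error are those of [7]. Concentrability is not needed, and the bound does not depend on $|\mathsf X|$.
- *Longer windows do not give (6).* Suppose that a fixed, uniform hidden bit is revealed only at time $0$. With a window of length $m$, we have $\mathbb E\Delta_k\ge1/2$ for every $k>m$. The inference error in (1) is therefore still at least $\gamma^{m+1}D/2$.
- *Costs.* The sample complexity depends on $|\mathsf I|$, and the search over candidates takes exponential time. Section 4.4 shows that dependence on $|\mathsf I|$ is necessary, and that polynomial time is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We have not optimized the polynomial factors.

### 4.3 Finite-Time Bounds for B-NAC

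Fix any admissible policy $\pi^*$ and any $m$-schedule $\tau$. The algorithm knows neither.

**Definition 4.4 (Comparison measure).** Let $h$ be a history that ends at a checkpoint with last entry $i$. Let $\mathbb P_h$ describe the following experiment: draw the hidden state from $b_0(\cdot,i)$, set the buffer to $(i)$, continue $\pi^*$ and $\tau$ from $h$, and flush and stop at the next checkpoint. Define

$$
e_h(s,a)=\gamma^{|s|}\,\mathbb P_h(a\text{ is taken at }s),\qquad \mathbf d^\circ=(1-\gamma)\,\mathbb E^{\pi^*}\sum_{j\ge0}\gamma^{\tau_j}e_{H_{\tau_j}}.
$$

With $\mathbf d^\circ(s)=\sum_a\mathbf d^\circ(s,a)$, put

$$
C_t=\max\Big\{\sum_{s,a}\frac{\mathbf d^\circ(s,a)^2}{\mu_t(s,a)},\ \sum_{s,a}\frac{\mathbf d^\circ(s)^2\pi_t(a|s)^2}{\mu_t(s,a)}\Big\}.
$$

**Theorem 4.5 (Finite-time bounds for B-NAC).** Suppose that, for all $t<T$,

$$
\mathbb EC_t\le\bar C,\qquad \mathbb E\min_{\|\beta\|_2\le R}\|\langle\beta,\psi\rangle-Q^{\pi_t}\|_{\mu_t}^2\le\ell_{\rm CFA}^2 .
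$$

With $A_{\max}=\max_s|\mathsf A(s)|$, we have

$$
\frac1T\sum_{t<T}\mathbb E[v^{\pi^*}-v^{\pi_t}]\le m\,\frac{\log A_{\max}+R^2/2}{\sqrt T}+2\sqrt{\bar C}\Big(\ell_{\rm CFA}+\frac{\sqrt{2R(R+2D)}}{N^{1/4}}\Big)+2\epsilon^{\pi^*}_{\rm inf}(\tau).
$$

Moreover:

(a) If $m=1$, $\pi^*$ is an FSC and $\mu_t=\mathbf d^{\pi_t}\otimes\pi_t$, then $C_t$ is the concentrability coefficient of [7].

(b) Suppose that the sampling rule uses an ordinary episode, a uniform length in $\{0,\dots,m-1\}$, uniform controls and a uniform final action. Then, for every schedule, one may take
$$\bar C=2m^2|\mathsf U|^m\sum_i\mathbf d^{\pi^*}(i)^2/\xi(i).$$

The proof is in Appendix C.

**Discussion 3.**

- Case (a) has the rates and inference term of (1). It replaces $8\bar C_\infty$ by $2\sqrt{\bar C_\infty}$ and has no perceptual aliasing term.
- Case (b) needs no oracle, and its coefficient does not depend on the iterates. We may minimize over schedules, so by (3) the last term is at most $2\epsilon^{\pi^*}_{\rm inf}/m$.
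- If, under $\pi^*$, $\Delta_k$ vanishes at least once in every $m$ consecutive steps, the last term is zero for a suitable schedule. The term in (1) may still be of order $D$.
- For $m>1$, $\ell_{\rm CFA}$ refers to features of buffers, so it can differ from its value at $m=1$.

### 4.4 Sample–Inference Error Tradeoff

**Theorem 4.6 (Lower bound).** Let $|\mathsf U|\ge2$, let $m,M\ge1$ be integers, and let $0<E\le\frac18\sum_{k=1}^m\gamma^k$. There is a family of POMDPs with $|\mathsf Z|=1$ and $|\mathsf Y|=Mm+3$, each with an optimal FSC satisfying $\epsilon_{\rm inf}^{\pi^*}=E$, such that every algorithm using at most $n$ episodes has, on some member,

$$
\mathbb E[v^{\pi^*}-v^{\hat\pi}]\ge\frac{2\gamma^mE}{m}\Big(1-\frac{1+2n/M}{|\mathsf U|^m}\Big).
$$

This holds even if the algorithm may use the oracle, start from $b_0(\cdot,i)$ for any $i$, and return any admissible policy. In addition, two features, common to the family, represent the function $Q^\pi(i,u)$ of every FSC exactly.

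Taking $m=1$ and $M\gg n$ shows that (6) cannot hold for all $m$ with a sample size independent of $|\mathsf I|$, even with exact linear Q-functions.

Let $\mathfrak R_n$ be the minimax expected gap to the optimal FSC for algorithms that use $n$ episodes under Assumption 3.1 and return an FSC. The worst case is over problems with discount $\gamma_n$, with $|\mathsf I|\le\bar I_n$, and with an optimal FSC whose inference error is at most $E$.

**Corollary 4.7 (Minimax error).** Fix $|\mathsf U|\ge2$ and $E>0$. If $1/(1-\gamma_n)$ and $\bar I_n$ are both $\omega(\log n)$ and $n^{o(1)}$, then

$$
\mathfrak R_n=(2+o(1))\,\frac{E}{\log_{|\mathsf U|}n}.
$$

**Proposition 4.8 (Computational hardness).** Let $\gamma=0.9$, $|\mathsf U|=2$ and $|\mathsf Z|=1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm, even given the model, returns on every instance with probability at least $2/3$ an FSC satisfying $v^{\pi^*}-v^{\hat\pi}\le10^{-4}+\epsilon_{\rm inf}^{\pi^*}/40$.

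These three results are proved in Appendix D.

## 5. Conclusion

The inference term in finite-state policy learning can be divided by $m$ at a sample cost proportional to $|\mathsf U|^m$, without added memory or concentrability. This tradeoff is asymptotically optimal, including its constant. With the memory fixed, polynomial-time methods can improve the inference term of (1) by at most a constant factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$. With a short buffer, natural actor-critic obtains the full improvement. The optimal polynomial factors in Theorem 4.2 remain open.

## Appendix A. Analysis of the Critic and Sample Complexity

### A.1 Proof of Proposition 4.1

(i) The trivial probe has the property. An update at $\nu$ inserts $g$ only in entries with $\lambda=J(w^+)$. If $w^+$ is terminal or unavailable, then $g$ outputs $1$ there. Otherwise, $w^+$ is an available node of higher level than $\nu$. The choice of $\nu$ then gives $\hat g(w^+)\ge J(w^+)$, so $\bar g(w^+)\ge\lambda-\eta$. Stored probes never change, so the property persists.

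(ii) Consider the potential

$$
\Lambda(\Gamma)=\sum_\nu\sum_{\lambda\in\mathsf G}\sum_wp_\nu(w)\,h_\Gamma(\nu,w,\lambda).
$$

By (4), $0\le\Lambda\le B|\mathsf I||\mathsf G||\mathsf U|^m$. At an update, $\nu$ is available, so $g$ runs at least one block of $\pi$ from $\nu$. Thus $\bar g(\nu)=\sum_wp_\nu(w)\pi(w)h_g(\nu,w)$, and the change in $\Lambda$ is

$$
\sum_wp_\nu(w)\pi(w)\big[h_g(\nu,w)-h_\Gamma(\nu,w,J(w^+))\big]=\bar g(\nu)-\mathcal S(c,\nu).
$$

Steps 3 and 4 give $\bar g(\nu)\le J(\nu)+\eta$ and $\mathcal S(c,\nu)\ge J(\nu)+2\eta$. Each update therefore lowers $\Lambda$ by at least $\eta$. ∎

### A.2 Estimates and Termination

Put

$$
n_{\rm el}=|\mathsf G|\big(1+\lceil\log_2|\mathcal C_0|\rceil\big),\qquad n_{\rm rd}=L\,(n_{\rm up}+n_{\rm el}+|\mathsf I|+1).
$$

We abort, and return any member of $\Pi$, if an offset needs more than $n_{\rm rd}$ rounds or a start needs more than $\lceil L/p\rceil$ oracle calls. Each individual requirement below fails with conditional probability at most $2^{-L}$.

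1. *Exploration.* Use $O(L/p)$ samples. By Chernoff's bound, a given $i$ has frequency at least $2p$ if $\mathbf d^\pi(i)\ge4p$, and below $2p$ if $\mathbf d^\pi(i)<p$. When this holds for all $i$, after Step 2 we have
$$
\mathbf d^\pi(\mathsf I\setminus\mathsf K)\le\eta,\qquad \mathbf d^{\pi^{(i)}}(i)\ge p\quad(i\in\mathsf K). \tag{7}
$$

2. *Starts.* Given (7), a start exceeds its cap with probability at most $e^{-L}$. A successful start has exactly the required law.

3. *Steps 3 and 4, and the final selection.* The samples lie in $[0,1]$, so Hoeffding's inequality gives accuracy $\eta$ from $O(L/\eta^2)$ starts. The final selection truncates episodes after $2B$ steps, which introduces a bias of at most $\eta/2$.

4. *Elimination.* At an available $\nu$, draw $\lambda$ uniformly from $\mathsf G$, run a block with uniform controls, and continue with a probe drawn from $\Gamma(\nu,W,\lambda)$. If the probe outputs $O'$, then
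$$
|\mathsf G||\mathsf U|^{m_j}\,\pi(W)\,\mathbf 1\{J(W^+)=\lambda\}\,(\rho+\gamma^{m_j}O')
$$
is unbiased for $\mathcal S((\pi,J),\nu)$. It lies in $[0,|\mathsf G||\mathsf U|^m]$ and has mean at most $1$, so its variance is at most $|\mathsf G||\mathsf U|^m$. By Bernstein's inequality,
$$
N_{\rm el}=O\big(|\mathsf G||\mathsf U|^m(L+\log|\mathcal C_0|)/\eta^2\big)
$$
starts give accuracy $\eta$ for all candidates simultaneously.

5. *Actor draws.* Call $c=(\pi,J)$ *refuted* if some available $\nu$ has $J(\nu)>0$ and $\mathcal S(c,\nu)<J(\nu)+4\eta$. Consider a round at whose beginning fewer than half of the members of $\mathcal C^{\rm top}$ are refuted. We require that it does not begin a sequence of $L$ refuted draws with $(\mathcal C,\Gamma,\mathsf K)$ unchanged. Such a sequence has probability at most $2^{-L}$.

Because of the caps, the total number of requirements is at most $L^{O(1)}(2|\mathsf I||\mathsf U|D/\epsilon)^{O(m)}$. For large enough $c_0$, they all hold on an event $\mathcal E$ of probability at least $1-\delta$.

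**Lemma A.1.** On $\mathcal E$, the algorithm does not abort, and each offset has at most $n_{\rm el}$ eliminations.

*Proof.* In an idle round, $J(\nu)>\hat g(\nu)\ge0$ and $\mathcal S(c,\nu)<J(\nu)+4\eta$. The drawn candidate is therefore refuted. By requirement 5, at least half of $\mathcal C^{\rm top}$ is refuted whenever an elimination begins. By requirement 4, every refuted candidate is then deleted. There are $|\mathsf G|$ possible root claims, so there are at most $n_{\rm el}$ eliminations.

Any $L$ consecutive rounds without an output contain a critic update, an enlargement of $\mathsf K$, or an elimination. There are at most $n_{\rm up}+|\mathsf I|+n_{\rm el}$ such events. An output is thus produced within $n_{\rm rd}$ rounds. ∎

We may therefore also abort if an offset needs more than $n_{\rm el}$ eliminations. This makes the following count deterministic.

Suppress powers of $L$. By (5), $\log|\mathcal C_0|$ is of order at most $|\mathsf I|(|\mathsf U|+D)$. Hence $n_{\rm rd}$ is of order at most $D|\mathsf I||\mathsf U|^m\eta^{-2}$. The number of starts is of order at most

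$$
n_{\rm rd}B|\mathsf I|\eta^{-2}+n_{\rm el}B|\mathsf I|N_{\rm el}\ \lesssim\ D^3|\mathsf I|^3|\mathsf U|^{m+2}\eta^{-4}.
$$

Each start costs order $|\mathsf I|/\eta$ episodes, and Step 2 and the final selection are of lower order. Since $1/\eta=O(D/\epsilon)$, this is the episode bound of Theorem 4.2.

## Appendix B. Proof of Theorem 4.2 and Corollary 4.3

Fix an offset $\ell$ and any $\pi^*\in\Pi$. We construct a candidate that is never deleted and whose root claim is large.

### B.1 A Candidate That Survives

Set $J^*(B,i)=1$ and proceed backward through the levels. At a node $\nu$ of level $j$, let

$$
\mathcal T(\nu)=\min_{(f_w)}\ \mathbb E^{\pi^*}_\nu\big[\rho+\gamma^{m_j}f_W(X_{m_j})\big]. \tag{8}
$$

The minimum is over families of functions $f_w:\mathsf X\to[0,1]$ such that

$$
\langle b_0(\cdot,i_{m_j}),f_w\rangle\ge J^*(w^+)-\eta\qquad\text{for every }w=(i_0,u_0,\dots,i_{m_j}). \tag{9}
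$$

This set is compact and contains $f\equiv1$. Let $J^*(\nu)$ be the largest point of $\mathsf G$ not exceeding $\max\{0,\mathcal T(\nu)-7\eta\}$. Then

$$
J^*(\nu)\ge\mathcal T(\nu)-8\eta,\qquad\text{and}\qquad \mathcal T(\nu)\ge J^*(\nu)+7\eta\ \text{ if }J^*(\nu)>0. \tag{10}
$$

Let $\pi'\in\Pi_\eta$ lie in the cell of $\pi^*$, and put $c^*=(\pi',J^*)$.

**Lemma B.1.** On $\mathcal E$, the candidate $c^*$ is never deleted.

*Proof.* Fix an elimination and an available $\nu$ with $J^*(\nu)>0$. Let $f_w(x)$ be the average of $g(x,w^+)$ over $g\sim\Gamma(\nu,w,J^*(w^+))$. By Proposition 4.1(i), this family satisfies (9). Hence

$$
\sum_wp_\nu(w)\,\pi^*(w)\,h_\Gamma(\nu,w,J^*(w^+))\ge\mathcal T(\nu).
$$

The control distributions of $\pi'$ and $\pi^*$ differ by at most $\eta/m$ in total variation. Coupling them step by step shows that their block laws differ by at most $\eta$. By (2) and (10),

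$$
\mathcal S(c^*,\nu)\ge\mathcal T(\nu)-\eta\ge J^*(\nu)+6\eta.
$$

The estimated score is therefore at least $J^*(\nu)+5\eta$. ∎

**Lemma B.2.** $J^*(o)\ge v^{\pi^*}-2\epsilon_{\rm inf}^{\pi^*}(\tau^\ell)-9\eta D$.

*Proof.* Consider an ordinary trajectory of $\pi^*$. Put $\nu_0=o$ and $\nu_j=(j,I_{t_j})$ for $j\ge1$. Let $W_j$ and $\rho_j$ be the block and block reward between $t_j$ and $t_{j+1}$. Fix $j<B$, and let $f$ attain (8) at $\nu_j$.

Suppose first that $j\ge1$. The process $(X_k,I_k)$ is Markov under $\pi^*$. Given $H_{t_j}$ and $X_{t_j}=x$, the mean of $\rho_j+\gamma^{m_j}f_{W_j}(X_{t_{j+1}})$ is thus a function of $(x,\nu_j)$ with values in $[0,1]$. Its average under $b_0(\cdot,I_{t_j})$ is $\mathcal T(\nu_j)$. Averaging under $b_{t_j}$ instead and using (2),

$$
\mathcal T(\nu_j)\ge\mathbb E\big[\rho_j+\gamma^{m_j}f_{W_j}(X_{t_{j+1}})\,\big|\,H_{t_j}\big]-\Delta_{t_j}.
$$

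For $j=0$, the unconditional version holds with equality.

The function $f_{W_j}$ is determined by $H_{t_{j+1}}$. So (2) and (9) give

$$
\mathbb E\big[f_{W_j}(X_{t_{j+1}})\,\big|\,H_{t_{j+1}}\big]=\langle b_{t_{j+1}},f_{W_j}\rangle\ge J^*(\nu_{j+1})-\eta-\Delta_{t_{j+1}}.
$$

Combining these two bounds with (10),

$$
\gamma^{t_j}\,\mathbb EJ^*(\nu_j)\ge\mathbb E\big[\gamma^{t_j}\rho_j+\gamma^{t_{j+1}}J^*(\nu_{j+1})-\gamma^{t_j}\Delta_{t_j}-\gamma^{t_{j+1}}\Delta_{t_{j+1}}\big]-9\eta\gamma^{t_j}.
$$

Sum over $j<B$. The claims telescope, each checkpoint error appears at most twice, and $\sum_j\gamma^{t_j}\le D$. Finally, $J^*(\nu_B)=1$ and $\mathbb E\sum_{j<B}\gamma^{t_j}\rho_j+\gamma^{t_B}\ge v^{\pi^*}$. ∎

### B.2 Proof of Theorem 4.2

Work on $\mathcal E$. Let $(\pi,J)$ be the candidate whose controller is output for offset $\ell$, and let $g$ be its probe. Since $c^*$ survives and the actor draws from $\mathcal C^{\rm top}$,

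$$
\bar g(o)\ge\hat g(o)-\eta\ge J(o)-\eta\ge J^*(o)-\eta.
$$

The probe stops at time $t_B$ or at a time $k$ with $I_k\notin\mathsf K$. Rewards are nonnegative, so (7) gives

$$
\bar g(o)\le v^\pi+\gamma^{t_B}+\sum_{k\ge0}\gamma^k\,\mathbb P^\pi(I_k\notin\mathsf K)\le v^\pi+\eta+\eta D.
$$

With Lemma B.2, we obtain

$$
v^{\pi^*}-v^\pi\le12\eta D+2\epsilon_{\rm inf}^{\pi^*}(\tau^\ell).
$$

The final selection loses at most $2\eta$ relative to the best offset. Since $14\eta D\le\epsilon$, inequality (3) gives (6) for $\pi^*$. The event $\mathcal E$ does not depend on $\pi^*$, so (6) holds for all of $\Pi$ at once. The episode bound was proved in Appendix A.2. ∎

### B.3 Proof of Corollary 4.3

Fix an offset. Once $i$ enters $\mathsf K$, its stored controller never changes. Every later start at $(j,i)$ therefore has the same hidden-state law $\tilde b(\cdot,i)=b^{\pi^{(i)}}(\cdot,i)$. The requirements in Appendix A.2 involve start laws only at nodes that are already available, so their probability bounds are unchanged.

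After the run, put $\tilde b(\cdot,i)=b_0(\cdot,i)$ for all remaining $i$. On $\mathcal E$, the other arguments are deterministic statements about this realized $\tilde b$. They apply with $\tilde b$ in place of $b_0$ at positive levels. In particular, Proposition 4.1(i) remains true, because a probe outputs $1$ outside its own known set under any start law. Lemma B.1 remains true for the resulting $c^*$, because requirement 4 covers all candidates.

In Lemma B.2, for $j\ge1$, the error $\Delta_{t_j}$ becomes

$$
\|b_{t_j}-\tilde b(\cdot,I_{t_j})\|_{\rm TV}\le\Delta_{t_j}+\kappa(I_{t_j}).
$$

The right side does not involve $\tilde b$, so averaging over offsets proves the first claim. For the second, $b^\pi(\cdot,i)$ is a mixture of beliefs $b_k$ at histories ending in $i$. Convexity gives $\kappa\le\bar\Delta$. ∎

## Appendix C. Convergence of B-NAC: Proof of Theorem 4.5

### C.1 Performance Difference Lemma with Checkpoints

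The next lemma extends those of [15] and [7]. Beliefs are compared only at checkpoints.

**Lemma C.1.** For every buffered controller $\pi$,

$$
v^{\pi^*}-v^\pi\le\sum_{s,a}\mathbf d^\circ(s,a)A^\pi(s,a)+2\epsilon_{\rm inf}^{\pi^*}(\tau).
$$

*Proof.* Run the experiment of Definition 4.4 from a fixed hidden state $x$, and let $\sigma$ be its duration. Define

$$
F_h(x)=\mathbb E_{h,x}\Big[\sum_{k<\sigma}\gamma^kr_k+\gamma^\sigma V_0^\pi(X_\sigma,(I_\sigma))\Big]-V_0^\pi(x,(i))\in[-D,D].
$$

Telescoping over the checkpoints of an ordinary trajectory of $\pi^*$ gives

$$
v^{\pi^*}-v^\pi=(1-\gamma)\,\mathbb E^{\pi^*}\sum_{j\ge0}\gamma^{\tau_j}\langle b_{\tau_j},F_{H_{\tau_j}}\rangle.
$$

By (2), replacing each $b_{\tau_j}$ by $b_0(\cdot,I_{\tau_j})$ changes the right side by at most $2\epsilon_{\rm inf}^{\pi^*}(\tau)$.

The hidden state and the buffer form a controlled Markov chain, and $Q_0^\pi(x,s,\text{flush})=V_0^\pi(x,(i_{|s|}))$. Telescoping the Bellman equations over the decisions $(S,A)$ of one experiment yields

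$$
F_h(x)=\mathbb E_{h,x}\sum_{(S,A)}\gamma^{|S|}\big[Q_0^\pi(X_{|S|},S,A)-V_0^\pi(X_{|S|},S)\big].
$$

For fixed $h$, the decisions use only the buffer and independent randomness. So when $x\sim b_0(\cdot,i)$, the hidden state given a decision $(s,a)$ has law $b(\cdot,s)$. Therefore

$$
\langle b_0(\cdot,i),F_h\rangle=\sum_{s,a}e_h(s,a)A^\pi(s,a).
$$

The definition of $\mathbf d^\circ$ completes the proof. ∎

### C.2 Proof of Theorem 4.5

Each experiment has at most $m$ decisions, and checkpoints are distinct times. Hence

$$
\sum_{s:\,i_0=i}\mathbf d^\circ(s)\le m\,\mathbf d^{\pi^*}(i). \tag{11}
$$

In particular, $\mathbf d^\circ$ has total mass at most $m$. Write $\hat Q_t=\langle\bar\beta_t,\psi\rangle$.

**Critic.** Given the past, the expected squared loss equals $\|\langle\beta,\psi\rangle-Q^{\pi_t}\|_{\mu_t}^2$ plus a constant. Its stochastic gradients have second moment at most $4(R+2D)^2$. Telescoping the squared distance to the best parameter in the ball, and using convexity, bounds the expected excess loss of $\bar\beta_t$ by $R^2/(2\zeta N)+2\zeta(R+2D)^2$. Thus

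$$
\mathbb E\|\hat Q_t-Q^{\pi_t}\|_{\mu_t}^2\le\ell_{\rm CFA}^2+\frac{2R(R+2D)}{\sqrt N}. \tag{12}
$$

**Actor.** At each buffer, $\pi_t$ follows exponential weights with step $1/\sqrt T$ and gains $\hat Q_t\in[-R,R]$. The standard regret bound [26, Theorem 2.2], rescaled to this range, states that for every distribution $q$ on $\mathsf A(s)$,

$$
\sum_{t<T}\langle q-\pi_t(\cdot|s),\hat Q_t(s,\cdot)\rangle\le\sqrt T\,\big(\log A_{\max}+R^2/2\big). \tag{13}
$$

**Combination.** We have

$$
\sum_{s,a}\mathbf d^\circ(s,a)A^{\pi_t}(s,a)=\sum_{s,a}\big[\mathbf d^\circ(s,a)-\mathbf d^\circ(s)\pi_t(a|s)\big]Q^{\pi_t}(s,a).
$$

By Cauchy–Schwarz, replacing $Q^{\pi_t}$ by $\hat Q_t$ costs at most $2\sqrt{C_t}\,\|\hat Q_t-Q^{\pi_t}\|_{\mu_t}$. Bound the expectation of this cost by Cauchy–Schwarz and (12). Bound the remaining sum by (13) with $q=\mathbf d^\circ(\cdot|s)$, together with (11). Lemma C.1 then gives the stated inequality.

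**Part (a).** Here $\mathbf d^\circ=\mathbf d^{\pi^*}\otimes\pi^*$, so the first sum in $C_t$ is the coefficient of [7]. The second is $\sum_i\mathbf d^{\pi^*}(i)^2/\mathbf d^{\pi_t}(i)$, which is no larger by Cauchy–Schwarz.

**Part (b).** Let $p(s)$ be the probability of $i_1,\dots,i_k$ when the controls of $s$ are applied from $I_0=i_0$ and $X_0\sim b_0(\cdot,i_0)$. Then

$$
\mathbf d^\circ(s)\le\mathbf d^{\pi^*}(i_0)\,p(s),\qquad \mu_t(s,a)\ge\frac{\xi(i_0)\,p(s)}{2m|\mathsf U|^m}.
$$

Both measures in the definition of $C_t$ thus have density at most $2m|\mathsf U|^m\mathbf d^{\pi^*}(i_0)/\xi(i_0)$ with respect to $\mu_t$. Integrating this bound against either measure and using (11) proves the claim. ∎

## Appendix D. Proofs of the Lower Bounds

### D.1 Proof of Theorem 4.6

**Construction.** Let $\alpha=2E/\sum_{k=1}^m\gamma^k\le1/4$. There are $M$ locks, and lock $l$ has a key $\vartheta_l\in\mathsf U^m$. The hidden states are:

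- an observed entrance $\star$;
- states $(l,k,f,\omega)\in[M]\times[m]\times\{0,1\}^2$, observed as $(l,k)$;
- two observed absorbing states $0$ and $1$.

The reward is $1$ in absorbing state $1$ and zero elsewhere.

From $\star$, every control leads to $(l,1,1,\omega)$, where $l$ is uniform and $\omega\sim{\rm Bernoulli}(1/2-\alpha)$ is independent of $l$. At position $k$, control $u$ replaces $f$ by $f\cdot\mathbf 1\{u=\vartheta_{l,k}\}$ and advances the position. After position $m$, the system is absorbed in $\omega\oplus f$.

Under $b_0(\cdot,(l,k))$, we have $f=1$ and $\omega$ is uniform. At the other observations, $b_0$ is the corresponding point mass. Let $\xi(\star)=1/2$, and spread the remaining mass uniformly.

**Values.** From a start inside a lock, the absorbing state is uniform, whatever the keys and controls. From $\star$, a policy that enters the correct key with probability $q$ has normalized value $\gamma^{m+1}(1/2-\alpha+2\alpha q)$. The FSC $\pi^*$ that enters the keys is therefore optimal. Since $\alpha\ge2E/(m\gamma)$,

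$$
v^{\pi^*}-v^{\hat\pi}=\alpha\gamma^{m+1}(1-q)\ge\frac{2\gamma^mE}{m}(1-q). \tag{14}
$$

Under $\pi^*$, we have $\Delta_k=\alpha$ for $k\in[m]$ after a start at $\star$, and $\Delta_k=0$ in all other cases. Thus $\epsilon_{\rm inf}^{\pi^*}=E$.

For an FSC and $i\ne\star$, the value $Q^\pi(i,u)$ does not depend on $\pi$, $u$ or the keys. At $\star$, it does not depend on $u$. This fixed function on $i\ne\star$ and the indicator of $\star$ are the two required features.

**Information.** Draw the keys independently and uniformly. An oracle episode can be simulated by one ordinary episode and one start at a chosen $i$. It therefore suffices to consider $2n$ runs with chosen starts. Runs that do not start at $\star$ carry no information about the keys. After each run from $\star$, we also tell the learner whether its key was correct.

Add one test run of $\hat\pi$ from $\star$. Draw in advance $2n$ lock indices for the learner's runs from $\star$, and the index $l$ of the test run. Let $N_l$ be the number of the former that equal $l$, so $\mathbb EN_l=2n/M$.

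Condition on these indices, the other keys, the randomness of the learner and of its policy, the bits $\omega$ of the runs from $\star$, and the outcomes of the uninformative runs. Until $\vartheta_l$ is first entered, everything the learner sees is then fixed. The words tried on lock $l$, including the test, therefore follow a fixed list of at most $N_l+1$ words until the first success. The test can succeed only if $\vartheta_l$ is on this list. Hence

$$
\mathbb Eq\le\frac{1+2n/M}{|\mathsf U|^m}.
$$

Together with (14), this proves the bound on average over the keys, and thus for some choice of keys. ∎

### D.2 Proof of Corollary 4.7

Fix $a\in(0,1)$. Apply Theorem 4.2 with $\Pi=\Pi_{\mathsf Z,\varphi}$, $m=\lfloor(1-a)\log_{|\mathsf U|}n\rfloor$ and $\epsilon=\delta=(\log n)^{-2}$. It uses at most $n^{1-a+o(1)}$ episodes, so $\mathfrak R_n\le2E/m+2(\log n)^{-2}$ for large $n$.

Next apply Theorem 4.6 with $M=1$ and $m=\lceil(1+a)\log_{|\mathsf U|}n\rceil$. Then $\gamma_n^m\to1$ and $(1+2n)/|\mathsf U|^m\to0$. For large $n$, we also have $m+3\le\bar I_n$ and $E\le\frac18\sum_{k=1}^m\gamma_n^k$. Hence $\mathfrak R_n\ge(2-o(1))E/m$. Letting $a\downarrow0$ finishes the proof. ∎

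### D.3 Proof of Proposition 4.8

It is NP-hard to approximate weighted Max-Cut within any constant ratio larger than $16/17$ [11].

Given a loopless weighted graph, draw an edge in proportion to its weight and orient it at random. At time $0$, the hidden state is this edge and the observation is its first vertex. At time $1$, the hidden state records the second vertex and $U_0$, and only that vertex is observed. The system then enters an observed absorbing state with reward $\mathbf 1\{U_0\ne U_1\}$. Earlier rewards are zero, and $b_0$ is a point mass at each absorbing state.

Only $\Delta_1$ can be nonzero, so $\epsilon^{\pi^*}_{\rm inf}\le\gamma$. An FSC defines a random cut by assigning the vertices independently. Its value is $\gamma^2$ times the expected fraction of weight that is cut.

The stated guarantee would bring this fraction within

$$
\frac{10^{-4}+\gamma/40}{\gamma^2}<\frac1{35}
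$$

of the optimum. The method of conditional expectations gives a deterministic cut that is at least as good. The optimal fraction is at least $1/2$, so the approximation ratio is at least $33/35>16/17$. ∎
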